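# Communication over Dynamical Networks beyond Gaussian Encodings: Sharp Conditions and Bounds

Claude

*Autonomous unpublished manuscript*

**One sentence summary:** We characterize when Gaussian packets are optimal for packet-by-packet communication over a stable linear network, and find the order of the largest loss they can cause.

## Abstract

Baggio, Rutten, Hennequin and Zampieri measured communication over a stable linear network by the largest mutual information between a packet and the noisy output in its own time window. They gave a formula for this quantity when the packets are Gaussian. We remove the Gaussian restriction, keeping independent, identically distributed packets of bounded power and white Gaussian readout noise. When all nodes transmit and receive, the formula is the true optimum for all windows and noise levels if and only if the numerical abscissa of the network is not positive. For every stable network with $n$ nodes and $m\le n$ inputs, the formula falls short by at most $mn(\log_2(n/m)+5)$ bits per packet, whatever the weights, window and noise level. Directed chains with suitable input matrices and noise levels attain this bound to first order as $n/m\to\infty$. For every large $n$ there is a channel, with all $n$ nodes transmitting and receiving, for which the formula gives at most $2^{2-n}$ bits while the optimum is of order $n^2$.

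## Introduction

A network with dynamics retains a trace of every signal that has passed through it. This is useful for memory [1], but it hinders communication, because old packets interfere with the current one. Baggio, Rutten, Hennequin and Zampieri [2, 3] modelled this effect for linear networks. They defined the information capacity as a maximum of mutual information over encoding distributions, and then restricted the maximum to Gaussian distributions. The main theorem of [3] expresses the restricted maximum through two Gramians, and their comparison of normal and non-normal networks rests on it. Related studies consider the Shannon capacity of linear networks [4] and an "information gain" governed by the numerical abscissa [5]. To our knowledge, the cost of the Gaussian restriction in [3] has not been determined.

The question is delicate because one distribution generates both the signal and the interference. For a given covariance, a Gaussian is the best signal in Gaussian noise, but it is also the worst noise [6]. Results for a fixed noise distribution, such as the half-bit bound of Zamir and Erez [7] or recent capacity estimators for brain networks [8], therefore do not apply. Liu and Viswanath [9] proved Gaussian optimality for a closely related difference of entropies, but their optimizer need not be a state that independent packets can produce. In the opposite direction, Abbe and Zheng [10] showed that Hermite perturbations can beat Gaussian inputs when interference is treated as noise, and also applied their method to a two-tap channel. Dytso, Tuninetti and Devroye [11] obtained large gains from discrete inputs on the interference channel. These works do not relate the gain to the size or structure of a dynamical system.

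Here, we study the maximum over all encoding distributions. We give a necessary and sufficient condition for the formula of [3] to equal this maximum for all input matrices and noise levels. We then bound the error of the formula using only the numbers of nodes and inputs, and construct networks that match the bound. Finally, we show that optimizing the transmission window does not remove the discrepancy.

## Results

### Modelling framework

#### The channel

We use the model of [3]. The matrix $A\in\mathbb R^{n\times n}$ is *stable*: its eigenvalues have negative real parts. The input matrix $B\in\mathbb R^{n\times m}$, with $1\le m\le n$, and the readout matrix $C\in\mathbb R^{p\times n}$ are arbitrary. A packet is injected as an impulse every $T>0$ time units. We index packets by age, so that $u_k\in\mathbb R^m$ was sent at time $-kT$. They are independent and identically distributed, with $\mathbb E|u_k|^2\le1$. Writing $F=e^{AT}$, the output in the current window is

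$$
y(t)=Ce^{At}x,\qquad x=\sum_{k\ge0}F^kBu_k,\qquad 0\le t<T. \tag{1}
$$

The receiver observes $\tilde Y$, which is this output plus independent white Gaussian noise of intensity $\sigma^2>0$.

#### Information transmission metrics

The *unrestricted capacity*, in bits per packet, is

$$
\mathcal C_T^\star=\sup\,\mathcal I(u_0;\tilde Y),
$$

where the supremum runs over all packet distributions that obey the power constraint. As in [3], this is a packet-by-packet metric: the receiver does not use other windows. The main theorem of [3] states that the maximum over Gaussian distributions is

$$
\mathcal C_T=\frac12\max_{\Sigma\succeq0,\ \operatorname{tr}\Sigma\le1}\log_2
\frac{\det(\sigma^2I+\mathcal O\mathcal W)}{\det\big(\sigma^2I+\mathcal O(\mathcal W-B\Sigma B^\top)\big)}, \tag{2}
$$

and that it is attained with $\operatorname{tr}\Sigma=1$. The Gramians $\mathcal O$ and $\mathcal W$ are defined in Materials and Methods. We write $\mathcal C_T[\hat{\mathcal O}]$ for the right side of (2) with a matrix $\hat{\mathcal O}\succeq0$ in place of $\mathcal O$.

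#### Bounds on the unrestricted capacity

Let $\mathcal O_\infty$ be the observability Gramian over $[0,\infty)$. For every stable network (Theorem 1),

$$
\mathcal C_T\ \le\ \mathcal C_T^\star\ \le\ \mathcal C_T[\mathcal O_\infty]\ \le\ -\frac{T\operatorname{tr}A}{\ln2}. \tag{3}
$$

In particular, no encoding exceeds the rate $-\operatorname{tr}A/\ln 2$, which [3] obtains as a limit for weak noise and for strongly directional chains.

### When Gaussian packets are optimal

Fix $A$, $C$ and $T$. Then $\mathcal C_T^\star=\mathcal C_T$ for every $B$ and every $\sigma$ if and only if

$$
F^\top\mathcal OF\preceq\mathcal O \tag{4}
$$

(Theorem 2). Condition (4) says that no free response carries more output energy in its second window than in its first.

When all nodes transmit and receive, the answer depends on a standard measure of non-normality [12], the numerical abscissa $\omega(A)=\lambda_{\max}\big((A+A^\top)/2\big)$. For $B=C=I$,

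$$
\mathcal C_T^\star=\mathcal C_T\ \text{ for all }T\text{ and }\sigma\quad\Longleftrightarrow\quad\omega(A)\le0. \tag{5}
$$

Stable normal matrices have $\omega(A)<0$. The results of [2, 3] for normal networks with $B=C=I$ therefore hold for the optimum over all encodings.

The chain in [3, Eq. 9] has diagonal entries $\gamma$ and off-diagonal entries $\alpha\beta$ and $\beta/\alpha$, so

$$
\omega(A)=\gamma+\beta(\alpha+1/\alpha)\cos\frac{\pi}{n+1}.
$$

For $n=8$, $\gamma=-2.5$, $\beta=1$ and $\alpha\ge1$, the threshold in (5) is $\alpha\approx2.21$. Above it, Gaussian packets are strictly suboptimal for short windows and sufficiently strong noise.

### The largest possible gain from non-Gaussian packets

Let $\Delta(n,m)$ be the supremum of $\mathcal C_T^\star-\mathcal C_T$ over all stable networks with $n$ nodes and $m$ inputs, all readouts, all windows and all noise levels. Although both capacities are unbounded on this class, their difference is bounded (Theorem 3):

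$$
\Delta(n,m)\le mn\Big(\log_2\frac nm+5\Big). \tag{6}
$$

The bound is sharp to first order. Once $\nu=n/m$ exceeds an absolute constant, a directed chain read at its last node, with a suitable input matrix and noise level, satisfies (Theorem 4)

$$
\mathcal C_1\le2^{-n},\qquad \mathcal C_1^\star\ge mn\big(\log_2\nu-3\log_2\log_2\nu-26\big). \tag{7}
$$

Consequently,

$$
\Delta(n,m)=(1+o(1))\,mn\log_2\frac nm\qquad\text{as }n/m\to\infty. \tag{8}
$$

Moreover, $\Delta(n,m)$ is within absolute constant factors of $mn\log_2(2n/m)$ for all $n\ge2$ and $m\le n$ (Corollary 1).

In this chain the current packet is visible only as a small addition to an older packet. With Gaussian packets it is lost in the interference. With packets on a lattice, the receiver removes the interference by reducing modulo an integer.

### Full communication and optimized windows

Large gains also occur when $B=C=I$. For every sufficiently large $n$, there are such a network and a noise level with

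$$
\mathcal C_1\le2^{2-n},\qquad \mathcal C_1^\star\ge cn^2, \tag{9}
$$

where $c>0$ is absolute (Corollary 2). By (6), the gap for $B=C=I$ never exceeds $5n^2$.

The Gaussian sender cannot always compensate by choosing another window. Over stable networks of arbitrary size with $B=C=I$, and over noise levels, the ratio

$$
\frac{\sup_{T>0}\mathcal C_T^\star/T}{\sup_{T>0}\mathcal C_T/T}
$$

is unbounded (Theorem 5). Its denominator is the maximum rate $\mathcal R_{\max}$ of [3].

## Discussion

Transient amplification is the mechanism by which non-normal networks overcome noise in [3]. Equation (5) shows that, under full communication, it is also exactly what allows Gaussian packets to be suboptimal. For amplifying networks, formula (2) should therefore be read as an achievable value, with (3) and (6) as the matching upper bounds.

Several questions remain. We have no closed formula for $\mathcal C_T^\star$ when (4) fails, and Theorem 2 gives a strict gain without estimating its size. The bounds (6) and (7) differ by a term of order $mn\log\log(n/m)$. The extremal examples are large and have finely tuned weights of very different sizes, so they do not indicate the gain in typical or biological networks.

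## Materials and Methods

**Gramians.** For a packet covariance $\Sigma$,

$$
\mathcal O=\int_0^Te^{A^\top t}C^\top Ce^{At}\,dt,\qquad
\mathcal O_\infty=\sum_{k\ge0}(F^k)^\top\mathcal OF^k,\qquad
\mathcal W=\sum_{k\ge0}F^kB\Sigma B^\top(F^k)^\top .
$$

Thus $\mathcal W$ is the covariance of $x$, and $\mathcal W-B\Sigma B^\top=F\mathcal WF^\top$.

**Reduction to a vector observation.** Centering the packets preserves information and does not increase power, so in upper bounds we assume zero mean. For $S\succeq0$, let $Y_S=S^{1/2}x+z$, with $z\sim\mathcal N(0,I_n)$ independent of the packets. Projecting onto the finite-dimensional space of free responses shows that $\tilde Y$ is statistically equivalent to $Y_{\mathcal O/\sigma^2}$ [3, Note S2]. This step uses only that the readout noise is Gaussian.

**Standard tools.** We use the data-processing inequalities and Fano's inequality [13]. We also use Mehler's formula: if $\zeta,\zeta'$ are jointly Gaussian standard variables with correlation $\rho$, the orthonormal Hermite polynomials satisfy $\mathbb E[h_\ell(\zeta)\mid\zeta']=\rho^\ell h_\ell(\zeta')$. In the proofs, capacities are in bits and other information quantities are in nats.

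## Supplementary Materials

### Note S1. A comparison principle

Fix a centered packet distribution with covariance $\Sigma$. Put

$$
\mathcal I(S)=\mathcal I(u_0;Y_S),\qquad \mathcal J(S)=\mathcal I(x;Y_S).
$$

A subscript $G$ denotes the same quantity for Gaussian packets of covariance $\Sigma$. Thus $\mathcal J_G(S)=\frac12\ln\det(I+S\mathcal W)$. The difference

$$
\mathcal D(S)=\mathcal J_G(S)-\mathcal J(S)
$$

is the relative entropy of $Y_S$ from the Gaussian with the same mean and covariance.

We have $x=Bu_0+Fx'$, where $x'$ is a copy of $x$ independent of $u_0$. The chain rule gives $\mathcal I(S)=\mathcal J(S)-\mathcal J(F^\top SF)$. For Gaussian packets and $S=\mathcal O/\sigma^2$, this is the objective in (2), in nats. In general,

$$
\mathcal I(S)-\mathcal I_G(S)=\mathcal D(F^\top SF)-\mathcal D(S). \tag{10}
$$

**Lemma 1 (Monotonicity).** *The functions $\mathcal I$, $\mathcal J$ and $\mathcal D$ are nondecreasing in the positive semidefinite order.*

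*Proof.* If $S\preceq S'$, then $S^{1/2}=RS'^{1/2}$ for some $R$ with $\|R\|\le1$. Let $z'$ be an independent standard Gaussian vector. Then $RY_{S'}+(I-RR^\top)^{1/2}z'$ has the same joint law with the packets as $Y_S$. The same random map carries the Gaussian counterpart of $Y_{S'}$ to that of $Y_S$. Data processing gives all three claims. ∎

Monotonicity of $\mathcal D$ is a form of the worst additive noise lemma [6]. To use it when (4) fails, we first improve the receiver, in the spirit of channel enhancement [9, 14].

**Proposition 1 (Comparison).** *Let $\lambda\ge1$, and suppose that $\mathcal O\preceq\hat{\mathcal O}$ and $F^\top\hat{\mathcal O}F\preceq\lambda\hat{\mathcal O}$. Then*

$$
\mathcal C_T^\star\le\mathcal C_T[\hat{\mathcal O}]+\frac n2\log_2\lambda .
$$

*If also $\hat{\mathcal O}\preceq\kappa\mathcal O$ with $\kappa\ge1$, then $\mathcal C_T[\hat{\mathcal O}]\le\mathcal C_T+\frac m2\log_2\kappa$.*

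*Proof.* Put $S=\mathcal O/\sigma^2$ and $\hat S=\hat{\mathcal O}/\sigma^2$. Lemma 1 gives $\mathcal I(S)\le\mathcal I(\hat S)$. By (10) and Lemma 1,

$$
\mathcal I(\hat S)-\mathcal I_G(\hat S)\le\mathcal D(\lambda\hat S)-\mathcal D(\hat S)
\le\mathcal J_G(\lambda\hat S)-\mathcal J_G(\hat S)\le\frac n2\ln\lambda .
$$

Taking the supremum over packet distributions proves the first claim.

For the second, let $G=S^{1/2}B\Sigma^{1/2}$ and $V=S^{1/2}F\mathcal WF^\top S^{1/2}$. Since $(\kappa^{-1}I+V)^{-1}\preceq\kappa(I+V)^{-1}$,

$$
\mathcal I_G(\hat S)\le\mathcal I_G(\kappa S)=\frac12\ln\det\big(I_m+G^\top(\kappa^{-1}I+V)^{-1}G\big)\le\mathcal I_G(S)+\frac m2\ln\kappa .
$$

Maximizing over $\Sigma$ finishes the proof. ∎

**Theorem 1 (Bounds for arbitrary encodings).** *The inequalities (3) hold for every stable network and all $T,\sigma>0$.*

*Proof.* The first inequality holds by definition. The second is Proposition 1 with $\hat{\mathcal O}=\mathcal O_\infty$ and $\lambda=1$.

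For the third, let $\mathcal V=F\mathcal WF^\top\preceq\mathcal W$. If $\mathcal W\succ0$, then for every $S\succeq0$,

$$
e^{2\mathcal I_G(S)}=\frac{\det\mathcal W\,\det(\mathcal W^{-1}+S)}{\det\mathcal V\,\det(\mathcal V^{-1}+S)}\le\frac{\det\mathcal W}{\det\mathcal V}=e^{-2T\operatorname{tr}A}.
$$

In the singular case, replace $B\Sigma B^\top$ by $B\Sigma B^\top+\varepsilon I$ and let $\varepsilon\to0$. ∎

### Note S2. Conditions for Gaussian optimality

We first give a criterion for improving a Gaussian encoding. It adapts the Hermite perturbations of [10] to infinitely many interfering packets.

Let the packets be $\mathcal N(0,\Sigma)$, and let $v$ be a unit eigenvector of $\Sigma$ with eigenvalue $s>0$. Put $S=\mathcal O/\sigma^2$, $Y=Y_S$, $\xi_k=v^\top u_k/\sqrt s$ and $a_k=\sqrt s\,S^{1/2}F^kBv$. Define

$$
P_{jk}=\mathbb E\big[\mathbb E[\xi_j|Y]\,\mathbb E[\xi_k|Y]\big]=a_j^\top\big(I+S^{1/2}\mathcal WS^{1/2}\big)^{-1}a_k. \tag{11}
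$$

By stability, $|a_k|\le c_0\theta^k$ for some $c_0$ and some $\theta<1$.

**Lemma 2 (Improving a Gaussian encoding).** *If $P_{11}\ge P_{00}$ and $P_{01}\ne0$, then some centered packet distribution with covariance $\Sigma$ has $\mathcal I(S)>\mathcal I_G(S)$.*

*Proof.* Expectations and norms refer to the Gaussian encoding.

*Step 1: a comparison of power sums.* Let $Y'=Y-S^{1/2}Bu_0$ be the interference plus noise. For $j,k\ge1$, put $Q_{jk}=\mathbb E\big[\mathbb E[\xi_j|Y']\,\mathbb E[\xi_k|Y']\big]$.

Since $u_0$ is independent of $(\xi_j,Y')$, we have $\mathbb E[\xi_j|Y']=\mathbb E[\xi_j|Y,u_0]$. Set $\delta_j=\mathbb E[\xi_j|Y,u_0]-\mathbb E[\xi_j|Y]$. Orthogonality of conditional expectations gives

$$
Q_{jk}=P_{jk}+\mathbb E[\delta_j\delta_k],\qquad \mathbb E[\xi_0\delta_j]=-P_{0j}\qquad(j,k\ge1).
$$

Let $\mathcal K=\{j\ge1:\delta_j\ne0\}$. Then $1\in\mathcal K$. If $j\ge1$ is not in $\mathcal K$, then $P_{0j}=0$ and $Q_{jk}=P_{jk}$ for all $k\ge1$.

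We have $P_{11}>0$, because $P_{01}\ne0$, and $P_{jj}\to0$. Hence $p_*=\max_{j\in\mathcal K}P_{jj}$ is attained, say at $j_*$, and $p_*\ge P_{11}\ge P_{00}$. Also $q_*=Q_{j_*j_*}>p_*$. By Cauchy–Schwarz, $|P_{jk}|\le p_*$ for $j,k\in\mathcal K\cup\{0\}$. For even $\ell\ge2$, it follows that

$$
\begin{aligned}
d_\ell:=\sum_{j,k\ge1}Q_{jk}^\ell-\sum_{j,k\ge0}P_{jk}^\ell
&=\sum_{j,k\in\mathcal K}Q_{jk}^\ell-\sum_{j,k\in\mathcal K\cup\{0\}}P_{jk}^\ell\\
&\ge q_*^\ell-p_*^{\ell-2}\sum_{j,k\ge0}P_{jk}^2 .
\end{aligned}
$$

All sums converge, since $|P_{jk}|$ and $|Q_{jk}|$ are at most $|a_j||a_k|$. So there is $\ell_0\ge4$ such that $d_\ell>0$ for all even $\ell\ge\ell_0$.

*Step 2: the perturbation.* Choose an even function $\psi$ with $|\psi|\le1$ that is nonzero in Gaussian $L^2$ and orthogonal to all polynomials of degree below $\ell_0$. It exists because these are finitely many linear conditions. Its expansion $\psi=\sum_\ell\psi_\ell h_\ell$ contains only even $\ell\ge\ell_0$.

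For small $\varepsilon>0$, multiply the law of every $u_k$ by $1+\varepsilon\psi(\xi_k)$. The new packets are independent and identically distributed, with mean zero and covariance $\Sigma$.

If only $u_0,\dots,u_N$ are changed, the density of the new law of $Y$ relative to the old one is

$$
1+\varepsilon\sum_{k=0}^N\mathbb E[\psi(\xi_k)\Pi_k\mid Y],\qquad \Pi_k=\prod_{j<k}\big(1+\varepsilon\psi(\xi_j)\big).
$$

Let $\eta_k=\mathbb E[\psi(\xi_k)\mid Y,(u_j)_{j\ne k}]$. This conditioning amounts to observing $S^{1/2}F^kBu_k+z$, and the resulting conditional mean of $\xi_k$ has standard deviation at most $|a_k|$. Mehler's formula gives $\|\eta_k\|_2\le|a_k|$. Since $\Pi_k$ depends only on the other packets,

$$
\big\|\mathbb E[\psi(\xi_k)|Y]\big\|_2\le c_0\theta^k,\qquad
\big\|\mathbb E[\psi(\xi_k)(\Pi_k-1)|Y]\big\|_2\le\big((1+\varepsilon)^k-1\big)c_0\theta^k .
$$

For $(1+\varepsilon)\theta<1$, the densities therefore converge in $L^2$, as $N\to\infty$, to

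$$
f_\varepsilon=1+\varepsilon\Psi+O_{L^2}(\varepsilon^2),\qquad \Psi=\sum_{k\ge0}\mathbb E[\psi(\xi_k)|Y].
$$

The contribution of the packets $k>N$ to $x$ tends to zero in mean square under either encoding. Hence $f_\varepsilon$ is the relative density of $Y$ when all packets are changed.

*Step 3: the change in information.* Write $(1+t)\ln(1+t)-t=t^2\chi(t)$. The function $\chi$ is bounded and continuous on $[-1,\infty)$, with $\chi(0)=\frac12$. Since $(f_\varepsilon-1)/\varepsilon\to\Psi$ in $L^2$, the new encoding has

$$
\mathcal D(S)=\mathbb E[f_\varepsilon\ln f_\varepsilon]=\tfrac12\varepsilon^2\|\Psi\|_2^2+o(\varepsilon^2).
$$

By Mehler's formula, $\|\Psi\|_2^2=\sum_\ell\psi_\ell^2\sum_{j,k\ge0}P_{jk}^\ell$. The same argument applied to $Y'$ gives $\mathcal D(F^\top SF)$, with $\sum_{j,k\ge1}Q_{jk}^\ell$ as the inner sum. By (10),

$$
\mathcal I(S)-\mathcal I_G(S)=\tfrac12\varepsilon^2\sum_\ell\psi_\ell^2d_\ell+o(\varepsilon^2),
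$$

which is positive for small $\varepsilon$. ∎

**Theorem 2 (Exactness of the Gaussian formula).** *Let $A$ be stable.*

*(a) Fix $C$ and $T$. If (4) holds, then $\mathcal C_T^\star=\mathcal C_T$ for all $B$ and $\sigma$. If (4) fails, there is a one-column matrix $B$ with $\mathcal C_T^\star>\mathcal C_T$ for all sufficiently large $\sigma$.*

*(b) Let $B=C=I$. If $\omega(A)\le0$, then $\mathcal C_T^\star=\mathcal C_T$ for all $T$ and $\sigma$. If $\omega(A)>0$, then for each sufficiently small $T$ we have $\mathcal C_T^\star>\mathcal C_T$ for all sufficiently large $\sigma$.*

*Proof.* Under (4), apply Proposition 1 with $\hat{\mathcal O}=\mathcal O$ and $\lambda=1$. If $C=I$ and $\omega(A)\le0$, then $\|F\|\le1$, so

$$
F^\top\mathcal OF=\int_0^Te^{A^\top t}F^\top Fe^{At}\,dt\preceq\mathcal O .
$$

This proves both equalities.

For the converses, call $b\in\mathbb R^n$ *growing* if

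$$
b^\top(F^\top\mathcal OF-\mathcal O)b>0\qquad\text{and}\qquad b^\top\mathcal OFb\ne0 .
$$

By (11), for $j,k\in\{0,1\}$ and uniformly in $\Sigma$ and $v$,

$$
\sigma^2P_{jk}/s=(F^jBv)^\top\mathcal O\,(F^kBv)+O(\sigma^{-2}).
$$

Lemma 2 thus applies for all large $\sigma$ whenever $Bv$ stays in a fixed compact set of growing vectors.

(a) If (4) fails, the first condition holds on a nonempty open set. Suppose that $b^\top\mathcal OFb$ vanishes on this set. It then vanishes identically, so $\mathcal OF=-F^\top\mathcal O$. Hence $F$ induces a skew-adjoint map on $\mathbb R^n/\ker\mathcal O$, with the inner product defined by $\mathcal O$. The norm of this map equals its spectral radius, which is below one. This gives (4), a contradiction.

A growing $b$ therefore exists. Take $B=b$, and apply Lemma 2 to the optimal Gaussian encoding, which has $\Sigma=1$.

(b) Let $H=(A+A^\top)/2$. As $T\to0$,

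$$
\mathcal O=TI+T^2H+O(T^3),\qquad F^\top\mathcal OF-\mathcal O=2T^2H+O(T^3),\qquad \mathcal OF=TI+O(T^2). \tag{12}
$$

Every unit vector $b$ in the top eigenspace $\mathcal E$ of $\mathcal O$ has $b^\top Hb\ge\omega(A)-O(T)$. For small $T$, all these vectors are growing. Fix such a $T$.

Let $\Sigma_\sigma$ be a maximizer of (2) with trace one, and let $v_\sigma$ be a unit eigenvector for its largest eigenvalue, which is at least $1/n$. As $\sigma\to\infty$, $2\sigma^2\mathcal I_G(\mathcal O/\sigma^2)\to\operatorname{tr}(\mathcal O\Sigma)$ uniformly in $\Sigma$. Every limit point of $\Sigma_\sigma$ therefore has its range in $\mathcal E$, and every limit point of $v_\sigma$ is a unit vector of $\mathcal E$. Growing vectors form an open set, so Lemma 2 improves on $\Sigma_\sigma$ for all large $\sigma$. ∎

### Note S3. A bound that depends only on the dimensions

The next lemma limits how fast the output of a stable network can grow. It is an integrated variant of the first main theorem of Turán's power sum method [15], and its proof uses the classical interpolation argument.

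**Lemma 3 (Growth between windows).** *For every stable $A$, every $C$ and $T$, every $0<\varepsilon\le1$ and every integer $k\ge0$,*

$$
(F^k)^\top\mathcal OF^k\preceq n\,(2/\varepsilon)^{2(n-1)}e^{2\varepsilon n(k+1)}\,\mathcal O .
$$

*Proof.* The eigenvalues $z_1,\dots,z_n$ of $E=e^{AT/n}$ lie in the unit disc. Newton interpolation and the Cayley–Hamilton theorem give, for every integer $M\ge0$,

$$
E^M=\sum_{j=0}^{n-1}b_{Mj}\prod_{i=1}^{j}(E-z_iI).
$$

Here $b_{Mj}$ is the sum of all monomials of degree $M-j$ in $z_1,\dots,z_{j+1}$, and is zero if $j>M$. Thus $|b_{Mj}|\le\binom Mj$. Expanding the products gives $E^M=\sum_{j<n}c_{Mj}E^j$, with

$$
\sum_{j<n}|c_{Mj}|\le\sum_{j<n}2^j\binom Mj\le(2/\varepsilon)^{n-1}(1+\varepsilon)^M .
$$

By Cauchy–Schwarz, for $v\in\mathbb R^n$,

$$
\int_0^{T/n}|Ce^{At}E^Mv|^2dt\le(2/\varepsilon)^{2(n-1)}e^{2\varepsilon M}\sum_{j<n}\int_0^{T/n}|Ce^{At}E^jv|^2dt .
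$$

The last sum equals $v^\top\mathcal Ov$. Summing over $M=kn,\dots,kn+n-1$ proves the claim. ∎

**Theorem 3 (Universal bound on the gain).** *For every stable network with $n$ nodes and $m\le n$ inputs, and all $T,\sigma>0$,*

$$
\mathcal C_T^\star-\mathcal C_T\le mn\big(\log_2(n/m)+5\big).
$$

*Proof.* Put $\lambda=2e^{2m}$ and $\hat{\mathcal O}=\sum_{k\ge0}\lambda^{-k}(F^k)^\top\mathcal OF^k$. Then $\hat{\mathcal O}\succeq\mathcal O$, and $F^\top\hat{\mathcal O}F=\lambda(\hat{\mathcal O}-\mathcal O)\preceq\lambda\hat{\mathcal O}$. Lemma 3 with $\varepsilon=m/n$ gives $\hat{\mathcal O}\preceq\kappa\mathcal O$, where

$$
\kappa=2n\,e^{2m}(2n/m)^{2(n-1)} .
$$

By Proposition 1, the gain is at most

$$
m(n-1)\log_2\frac{2n}m+\frac m2\log_2(2n)+m^2\log_2e+\frac n2+mn\log_2e .
$$

Since $\log_2(2n)\le n$ and $1\le m\le n$, this is at most $mn\big(\log_2(n/m)+2+2\log_2e\big)$. Finally, $2+2\log_2e<5$. ∎

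### Note S4. Directed chains attain the bound

Let $g(t)=Ce^{At}B$ be the impulse response. Define $G_k:\mathbb R^m\to L^2([0,T];\mathbb R^p)$ by $(G_ku)(t)=g(t+kT)u$, so that $y=\sum_kG_ku_k$. We write $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm.

**Lemma 4 (Masking of Gaussian packets).** *If $G_0=R+\sum_{k\ge1}c_kG_k$ with square-summable real $c_k$, then*

$$
\mathcal C_T\le\frac1{2\ln2}\Big(\frac{\|R\|_{\rm HS}^2}{\sigma^2}+m\sum_{k\ge1}c_k^2\Big).
$$

*Proof.* Let $\Gamma=[\sigma I,\ G_1\Sigma^{1/2},\ G_2\Sigma^{1/2},\dots]$. Noise plus interference has covariance $\Gamma\Gamma^*$. Also $G_0\Sigma^{1/2}=\Gamma Z$, where $Z$ is the block column with entries $R\Sigma^{1/2}/\sigma,\ c_1I_m,\ c_2I_m,\dots$. The Gaussian information is

$$
\tfrac12\ln\det\big(I_m+Z^*\Gamma^*(\Gamma\Gamma^*)^{-1}\Gamma Z\big)\le\tfrac12\operatorname{tr}Z^*Z,
$$

because $\Gamma^*(\Gamma\Gamma^*)^{-1}\Gamma$ is an orthogonal projection. The claim follows from $\Sigma\preceq I$. ∎

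The encoding below uses the known idea of placing interference on a lattice [11, 16]. The task is to realize it, with enough precision, on only $n$ nodes.

**Theorem 4 (Extremal chains).** *There is an absolute constant $\nu_0$ with the following property. If $\nu=n/m\ge\nu_0$, there are a stable directed chain on $n$ nodes read at its last node, an input matrix of rank $m$, and a noise level for which (7) holds.*

*Proof.* *Step 1: parameters.* Set $T=1$, $\sigma=4^n$ and

$$
J=\lceil\ln\nu\rceil,\quad d=\lfloor\nu/J\rfloor,\quad L=\lfloor d/J^2\rfloor,\quad a=\frac{2nJ}d,\quad K=\big\lfloor(L/2^{20})^{n/(J+1)}\big\rfloor .
$$

For $\nu_0$ large enough,

$$
JL\le d\le\nu-1,\qquad aJL\le2n,\qquad \nu^{dm}\le e^n,\qquad L\ge\frac{\nu}{2(\log_2\nu)^3},\qquad K\ge2^n . \tag{13}
$$

The last inequality holds because $(L/2^{20})^{1/(J+1)}\to e$ as $\nu\to\infty$.

The function $\ln(k+1)/k$ is decreasing, so for $k>d$ we have $n\ln(k+1)\le nkJ/d=ak/2$. Since $a\ge2$,

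$$
\sum_{k>d}e^{-ak}(k+1)^n\le1 . \tag{14}
$$

*Step 2: the network.* Let $A=-aI+N$, where $Ne_j=e_{j+1}$ for $j<n$ and $Ne_n=0$. Let $C=e_n^\top$. The free responses are the functions $e^{-at}q(t)$, with $q$ a polynomial of degree below $n$.

Let $B_0$ have columns $\frac{(n-1)!}{i!}e_{i+1}$, for $0\le i<m$. Their responses are

$$
r_i(t)=\binom{n-1}{i}t^{n-1-i}e^{-at}.
$$

The input matrix is

$$
B=(I-F^L/K)\,B_0 .
$$

It has rank $m$, since $F$ has spectral radius below one.

*Step 3: Gaussian packets.* We have $B_0=\sum_{j\ge0}K^{-j}F^{jL}B$. Hence $G_0=R-\sum_{j\ge1}K^{-j}G_{jL}$, where the columns of $R$ are the $r_i$ restricted to $[0,1]$. Moreover $\|R\|^2_{\rm HS}\le\sum_i\binom{n-1}i^2\le4^{n-1}$. Lemma 4 gives

$$
\mathcal C_1\le\frac1{2\ln2}\Big(4^{-n-1}+\frac m{K^2-1}\Big)\le2^{-n}.
$$

*Step 4: an interpolating polynomial.* Fix $k_0\in\{L,2L,\dots,JL\}$ and $0\le i_0<m$. Define

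$$
U(s)=s^{n-dm}\prod_{1\le k\le d,\ k\ne k_0}(s-k)^m,\qquad
P(s)=U(s)\sum_{j=0}^{m-1-i_0}b_j(s-k_0)^{i_0+j},
$$

where the $b_j$ are the Taylor coefficients of $1/U$ at $k_0$. Then $\deg U=n-m$ and $\deg P\le n-1$. Since $n-dm\ge m$, for all $0\le k\le d$ and $0\le i<m$ we have

$$
\frac{P^{(i)}(k)}{i!}=\begin{cases}1&\text{if }(k,i)=(k_0,i_0),\\0&\text{otherwise.}\end{cases} \tag{15}
$$

All roots of $U$ are at distance at least one from $k_0$. On the circle $|s-k_0|=\frac12$, therefore,

$$
|U(s)|\ge2^{-n}|U(k_0)|\ge2^{-n}L^{n-dm}.
$$

Cauchy's estimate gives $|b_j|\le2^{n+j}L^{dm-n}$.

Let $\|\cdot\|_1$ denote the sum of the absolute values of the coefficients of a polynomial. This norm is submultiplicative, so by (13)

$$
\|P\|_1\le2^{n+m}(d+1)^{dm}L^{dm-n}\le4^n\nu^{2dm}L^{-n}\le(30/L)^n . \tag{16}
$$

*Step 5: a receiver filter.* Write $P(s)=\sum_jp_js^j$. For a free response $f(t)=e^{-at}\sum_{j<n}f_jt^j$, define

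$$
\mathcal L(f)=e^{ak_0}\sum_{j<n}f_j\,p_{n-1-j}\Big/\binom{n-1}j .
$$

Then $\mathcal L\big(e^{-at}(t+s)^{n-1}\big)=e^{ak_0}P(s)$. Differentiating in $s$ gives

$$
\mathcal L\big(r_i(\cdot+k)\big)=e^{a(k_0-k)}P^{(i)}(k)/i! .
$$

For $k\le d$, this equals the right side of (15). For larger $k$, we use $\sum_i|P^{(i)}(k)|/i!\le\|P\|_1(k+1)^n$. Together with (13), (14) and (16), this gives

$$
\sum_{k>d}\sum_{i<m}\big|\mathcal L\big(r_i(\cdot+k)\big)\big|\le e^{2n}(30/L)^n\le(2^8/L)^n . \tag{17}
$$

We also need the norm of $\mathcal L$. The shifted Legendre polynomial of degree $j$ has squared $L^2[0,1]$ norm $1/(2j+1)$, and its coefficients have moduli $\binom ji\binom{j+i}i\le8^j$. Expand a polynomial $q$ of degree below $n$ in this orthogonal basis. By Cauchy–Schwarz, each coefficient of $q$ has modulus at most $n8^n\|q\|_{L^2}\le16^n\|q\|_{L^2}$. As $a\le2n$,

$$
|\mathcal L(f)|\le e^{2n}(30/L)^n\,16^ne^{a}\,\|f\|_{L^2}\le(2^{15}/L)^n\|f\|_{L^2}. \tag{18}
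$$

Thus $\mathcal L$ is integration against a function of $L^2[0,1]$ norm at most $(2^{15}/L)^n$, and the receiver can apply it to $\tilde Y$.

*Step 6: lattice packets.* Let $w_k$ be uniform on $\{0,\dots,K^J-1\}^m$, and put $u_k=w_k/(\sqrt m\,K^J)$. Then $|u_k|\le1$. With the convention $w_k=u_k=0$ for $k<0$, the state is $x=\sum_{k\ge0}F^kB_0v_k$, where

$$
v_k=u_k-u_{k-L}/K=\delta\,(Kw_k-w_{k-L}),\qquad \delta=m^{-1/2}K^{-J-1}\ge(2^{19}/L)^n .
$$

The entries of $v_k$ are integer multiples of $\delta$ and lie in $[-1,1]$.

Applied to $\tilde Y$, the filter $\mathcal L$ returns entry $i_0$ of $v_{k_0}$, with two errors. The residual interference is below $\delta/4$, by (17). The noise has standard deviation at most $(2^{17}/L)^n\le4^{-n}\delta$, by (18). By Chebyshev's inequality, rounding to the nearest multiple of $\delta$ fails with probability at most $16^{1-n}$.

There are $mJ\le n$ pairs $(k_0,i_0)$. Except with probability $p_e\le n16^{1-n}$, the receiver therefore learns $Kw_{jL}-w_{(j-1)L}$ for all $j=1,\dots,J$. It then forms

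$$
\sum_{j=1}^JK^{j-1}\big(Kw_{jL}-w_{(j-1)L}\big)=K^Jw_{JL}-w_0 ,
$$

and recovers $w_0$ by reducing modulo $K^J$.

Since $J\log_2K\le n\log_2\nu$, and $p_e\log_2\nu\le1$ for large $\nu_0$, Fano's inequality gives

$$
\mathcal C_1^\star\ge(1-p_e)\,mJ\log_2K-1\ge mJ\log_2K-2mn .
$$

Finally, $(\log_2L)/(J+1)\le\log_2e$ and $J\le n$, so

$$
J\log_2K\ge\frac{nJ}{J+1}(\log_2L-20)-J\ge n(\log_2L-21-\log_2e).
$$

The lower bound on $L$ in (13) now gives (7). ∎

**Corollary 1 (Order of the worst-case gain).** *Equation (8) holds, and $\Delta(1,1)=0$. There is an absolute $c>0$ such that, for all $n\ge2$ and $1\le m\le n$,*

$$
c\,mn\log_2(2n/m)\le\Delta(n,m)\le5\,mn\log_2(2n/m).
$$

*Proof.* Theorems 3 and 4 give (8) and the upper bound. For $n=1$, condition (4) always holds.

For the lower bound, use Theorem 4 to fix $\nu_1\ge\nu_0$ such that $\Delta(n,m)\ge\frac12mn\log_2(2n/m)$ whenever $n/m\ge\nu_1$. Appending zero columns to $B$ changes neither capacity, so $\Delta(n,m)$ is nondecreasing in $m$.

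If $n/m<\nu_1\le n$, then $\Delta(n,m)\ge\Delta(n,\lfloor n/\nu_1\rfloor)\ge n^2/(4\nu_1)$, while $mn\log_2(2n/m)\le2n^2$.

There remain finitely many pairs, with $2\le n<\nu_1$. For each such $n$, take a stable $A$ with $\omega(A)>0$, and $C=I$. By (12), condition (4) fails for small $T$. Theorem 2(a) then gives $\Delta(n,m)\ge\Delta(n,1)>0$. ∎

### Note S5. Full communication and optimized windows

Both capacities depend on the network only through its impulse response $g$. Their definitions and Lemma 4 also apply to any compactly supported $g\in L^2$, for which only finitely many $G_k$ are nonzero. We allow both kinds of response below, and write $\|g\|^2=\int_0^\infty\|g(t)\|_{\rm HS}^2\,dt$.

**Lemma 5 (Continuity).** *Fix $\sigma$. If $\|g'-g\|\to0$, then $\mathcal C_T(g')\to\mathcal C_T(g)$ and $\mathcal C^\star_T(g')\to\mathcal C^\star_T(g)$, uniformly in $T$.*

*Proof.* For a centered random signal $X$ with values in a finite-dimensional space, let $\Phi(X)$ be the information between $X$ and its observation in noise of intensity $\sigma^2$. Then $\Phi(X)\le\mathbb E\|X\|^2/(2\sigma^2)$. For any jointly distributed $X,X'$ and any $\tau>0$,

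$$
\Phi(X+X')\le\Phi\big(\sqrt{1+\tau}\,X\big)+\Phi\big(\sqrt{1+1/\tau}\,X'\big)
\le\Phi(X)+\frac{\tau\,\mathbb E\|X\|^2+(1+1/\tau)\,\mathbb E\|X'\|^2}{2\sigma^2}.
$$

For the first inequality, split the noise into independent parts of intensities $\sigma^2/(1+\tau)$ and $\sigma^2\tau/(1+\tau)$. Add one part to each signal, and reveal both sums. For the second, note that observing $\sqrt{1+\tau}\,X$ is equivalent to observing $X$ and $\sqrt\tau X$ in independent noises.

For centered packets,

$$
\mathcal I(u_0;\tilde Y)=\Phi\Big(\sum_{k\ge0}G_ku_k\Big)-\Phi\Big(\sum_{k\ge1}G_ku_k\Big).
$$

Each of the two signals has mean square at most $\|g\|^2$. Replacing $g$ by $g'$ changes it by a signal of mean square at most $\|g'-g\|^2$. Apply the previous bound in both directions, with $\tau=\|g'-g\|$. The information then converges uniformly in the packet distribution and in $T$. ∎

The next lemma uses a diagonal similarity, as in the directed stratification of [3].

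**Lemma 6 (Reduction to $B=C=I$).** *Consider a stable $n$-node network with one output, $B$ of full column rank, and impulse response $g$. There are stable $(n+1)$-node networks with input matrix $I$ and readout $\varepsilon^2I$, $\varepsilon>0$, whose responses are arbitrarily close in $L^2$ to $g$ padded with zero rows and columns. If $\|g(t)\|_{\rm HS}\le\eta$ on $[0,\frac12]$, with $\eta>0$, these responses can be chosen to have norm at most $2\eta$ there.*

*Proof.* Change coordinates so that $B$ consists of the first $m$ coordinate vectors. Add a node with dynamics $\dot x_{n+1}=\mu(Cx-x_{n+1})$, and call the resulting stable matrix $A_\mu$. The response at the new node is the convolution of $g$ with $\mu e^{-\mu t}$. It tends to $g$ in $L^2$ as $\mu\to\infty$, and it inherits the bound $\eta$ on $[0,\frac12]$.

Fix $\mu$. Put $D_\varepsilon=\operatorname{diag}(I_m,\varepsilon I_{n-m},\varepsilon^2)$ and $A'=D_\varepsilon^{-1}A_\mu D_\varepsilon$. As $\varepsilon\to0$,

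$$
\varepsilon^2e^{A't}=(\varepsilon^2D_\varepsilon^{-1})\,e^{A_\mu t}D_\varepsilon\ \longrightarrow\ e_{n+1}e_{n+1}^\top e^{A_\mu t}\operatorname{diag}(I_m,0),
$$

both uniformly in $t$ and in $L^2$. The limit is the padded response of the new node. ∎

Padding changes neither capacity. The readout $\varepsilon^2I$ with noise level $\sigma$ is equivalent to the readout $I$ with noise level $\sigma/\varepsilon^2$.

**Corollary 2 (Quadratic gain under full communication).** *For every sufficiently large $n$, there are a stable $n$-node network with $B=C=I$ and a noise level for which (9) holds.*

*Proof.* Apply Theorem 4 with $n-1$ nodes and $m=\lfloor(n-1)/\nu_1\rfloor$ inputs. Then apply Lemmas 5 and 6. ∎

**Theorem 5 (Optimizing the window does not close the gap).** *For every $M>0$, there are a stable network with $B=C=I$ and a noise level such that*

$$
\mathcal C_1^\star\ge M\qquad\text{and}\qquad\sup_{T>0}\mathcal C_T/T\le1/M .
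$$

*Proof.* Fix a function $\phi$ supported in $[\frac12,1]$, with unit $L^2$ norm and Lipschitz constant $\Lambda$. For integers $K\ge2$ and $D\ge3$, take $\sigma=1/(4K)$ and

$$
g(t)=\phi(t)+K\sum_{j=1}^{D^2}\phi(t-jD).
$$

*Lattice packets.* Let $T=1$ and $u_k=w_k/K$, with $w_k$ uniform on $\{0,\dots,K-1\}$. Correlating the observation with $K\phi$ gives $w_0+K\sum_{j=1}^{D^2}w_{jD}+z/4$, with $z$ standard Gaussian. Rounding and reducing modulo $K$ recovers $w_0$ with probability above $\frac12$. By Fano's inequality, $\mathcal C_1^\star\ge\frac12\log_2K-1$.

*Gaussian packets, $\frac12\le T\le D$.* By Dirichlet's approximation theorem, there are integers $1\le k\le D^2$ and $j$ with $|kT-jD|\le1/D$. Since $kT\ge\frac12>1/D$, we have $j\ge1$. Hence $[kT,(k+1)T]\subset[1,D^3+D]$.

Let $\bar\phi$ be the $D$-periodic extension of $\phi$. Then $g=\bar\phi$ on $[0,D]$, and $g=K\bar\phi$ on $[1,D^3+D]$. Therefore

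$$
\|G_0-G_k/K\|^2_{\rm HS}\le T\Lambda^2/D^2\le\Lambda^2/D .
$$

Lemma 4 gives

$$
\frac{\mathcal C_T}T\le\frac1{\ln2}\Big(\frac{\Lambda^2}{\sigma^2D}+\frac1{K^2}\Big).
$$

*Gaussian packets, $T\ge D$.* Discarding the interference gives

$$
\frac{\mathcal C_T}T\le\frac1{2D}\log_2\Big(1+\frac{1+K^2D^2}{\sigma^2}\Big).
$$

Choose first $K$ and then $D$ large. We obtain $\mathcal C_1^\star\ge M+1$ and $\sup_{T\ge1/2}\mathcal C_T/T\le1/(2M)$.

*Realization by a network.* The function $s\mapsto g(-\ln s)/s$ extends continuously to $[0,1]$. By Weierstrass' theorem, for every $\eta>0$ there is a polynomial $q$ with

$$
|e^{-t}q(e^{-t})-g(t)|\le\eta e^{-t}\qquad(t\ge0).
$$

The function $e^{-t}q(e^{-t})$ is the response of a stable network with one input and one output. It is at most $\eta$ in modulus on $[0,\frac12]$, where $g$ vanishes.

Apply Lemma 6 to this network. For small $\eta$ and a close enough approximation, Lemma 5 gives $\mathcal C_1^\star\ge M$, and $\mathcal C_T/T\le1/M$ for all $T\ge\frac12$. For $T<\frac12$, Lemma 4 with all $c_k=0$ gives $\mathcal C_T/T\le2\eta^2/(\sigma^2\ln2)$, which is also at most $1/M$ for small $\eta$. Rescaling the readout and the noise together makes $C=I$. ∎
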